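# How Much Ghost State Does a Post-Trace Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The post-trace of a context-aware trace contract prescribes what has to happen after a procedure ends, and it does so without ghost variables. We ask whether it can also be *proved* without them, when every intermediate caller is summarized by a contract in the same logic. We consider deterministic ghost code and post-traces given by a polynomial-time language $L$ over finitely many events. This covers every language over these events that the logic can express. All correct programs have ghost-free modular proofs exactly when $L$ is regular. For any other $L$, some program needs $\Omega(\log\log n)$ ghost bits on runs with at most $n$ events, for infinitely many $n$, and this gap is optimal. From $\log n$ bits upward, the worst-case cost is, up to constant factors, the logarithm of the *breadth* of $L$, which counts its independent residuals. Two counters attain this bound. Sequential programs never need more than $O(\log n)$ bits. With asynchronous calls, a context-free post-trace can need $\Theta(n)$ bits, as many as the complete event history.

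## 1 Introduction

A procedure contract lets a verifier forget the body of a procedure when it examines a caller, and forget the callers when it examines the body. The context-aware trace contracts (CATs) of Hähnle, Kamburjan and Scaletta [1] extend this principle to temporal requirements. A CAT consists of three trace formulas: a pre-trace, an internal behavior, and a post-trace. In its post-trace a procedure may demand, for example, that a file is eventually closed. Such a demand binds the whole call stack. One stated advantage of CATs is that it can be written without ghost variables.

Proving the demand is a different task. Suppose the caller of a procedure $w$ does not meet the demand of $w$ itself. Then it must pass what remains of it to its own callers, and the only place to do so is its own post-trace. We ask when the logic can express what remains, and how much ghost state is required when it cannot.

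*Main Contribution.* Let the post-trace of $w$ say that the file events after $w$ form a word of a polynomial-time language $L$. We measure ghost state as a function of the number $n$ of file events in a run. The *breadth* $b_L(n)$ is the largest number of pairs $(u_i,v_i)$ such that all words $u_iv_j$ have length at most $n$, and $u_iv_j\notin L$ exactly when $i=j$. We prove:

1. Every correct program has a ghost-free modular proof if and only if $L$ is regular.
2. If $L$ is not regular, then some correct sequential program needs $\Omega(\log\log n)$ ghost bits for infinitely many $n$. There is a non-regular $L$ for which $O(\log\log n)$ bits always suffice.
3. Every correct program can be verified with $O(\log n+\log b_L(n))$ ghost bits, and some correct program needs $\Omega(\log b_L(n))-O(1)$.
4. For programs without asynchronous calls, $O(\log n)$ bits suffice.

*Setting.* We use the language and the logic of [1], with finitely many file names and without call identifiers. As in the formal definition of a CAT, a post-trace may refer to the states in which its procedure starts and ends. Ghost code is deterministic. We grant proofs all true statements of arithmetic and all valid inclusions between trace formulas, so the lower bounds do not depend on a particular set of rules.

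*Approach.* A post-trace can consult the start state of its procedure only through predicates whose other arguments are states of the future. If the future visits few distinct states, then only a few bits of the start state are accessible, however long the future is. This yields the lower bounds.

It also suggests the remedy, which is to supply more distinct states. The ghost code of our general upper bound never records which events took place. It counts them, and it lets a clock run when the program is finished. The post-trace uses the ticks of this clock as the gates of a Boolean circuit, which it evaluates with one fixed point.

*Structure.* Sect. 2 reviews related work. Sects. 3 and 4 define programs, contracts and modular proofs. Sect. 5 contains the lower bounds and Sect. 6 the upper bounds. Sect. 7 applies them to three post-traces, and Sect. 8 concludes. The proofs are in the appendix.

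## 2 State of the Art

*Traces and Completeness.* The logic of [1] builds on the trace logic of Bubel et al. [2]. For a closely related logic, Gurov and Hähnle [3] show that each recursive procedure has a formula denoting exactly its traces. They obtain a relatively complete calculus for internal behavior. We reuse their construction in Lemma 1. Ernst, Knapp and Murray [4] give a Hoare logic with state-dependent regular expressions, and sketch a completeness argument that divides the states into finitely many classes. Theorem 2 applies that idea to post-traces.

It is classical that completeness depends on the expressiveness of assertions [5, 6]. In our setting state assertions have the full power of arithmetic, and the limitation lies in the way trace formulas use them.

*Obligations on the Future.* The future conditions of Song et al. [7, 8] play the same role as post-traces and are based on regular expressions. Yang, Yin and Chen [9] encode future conditions over interaction trees. Earlier logics for active objects store the entire event history in a ghost variable [10]. We know of no earlier result that characterizes which obligations need ghost state, or that bounds its size from below.

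*Residuals and State Complexity.* Intersections of residuals are the right factors of Conway [11]. Our breadth is the size of a largest contranominal scale, a standard parameter of concept lattices [12]. Counting Boolean profiles, as we do in Lemma 2, is akin to Fijalkow's query table method for alternating machines [13]. Our gap rests on Karp's theorem on automaticity [14, 15, 16]. Okhotin [17] showed that grammars with conjunction can evaluate circuits written in their input. In our construction the circuit is instead selected by the observed states.

## 3 Program Semantics

### 3.1 The Async Language

Fix a finite set $E$ of *file events*, such as $\mathsf{open}(f)$ and $\mathsf{close}(f)$ for finitely many literals $f$. A program has global variables over $\mathbb N$ and parameterless procedures. Its statements are `skip`, assignments, operations $e\in E$, synchronous calls `m()`, asynchronous calls `!m()`, conditionals `if (b) {s}`, and sequences. We treat the init block as a procedure $\mathit{init}$ that is never called. A program is *sequential* if it has no asynchronous calls.

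Expressions are left open in [1]. We let them denote total computable functions. The initial values of the variables are arbitrary and serve as input.

Scheduling is tree-like. The asynchronous calls issued by a procedure run after its body, one after the other in any order, and before its scope is closed.

### 3.2 States and Traces

**Definition 1 (Trace).** A *trace* is a sequence $\tau=\sigma_0a_1\sigma_1\cdots a_q\sigma_q$, with $q\ge0$, of states and labels. A label is a file event, $\mathsf{start}(m)$, $\mathsf{pop}(m)$, or $\mathsf{upd}$. Only $\mathsf{upd}$ steps may change the state. The *word* $\mathrm{wd}(\tau)\in E^*$ is the sequence of file events in $\tau$.

We write the chop of two traces as juxtaposition. Thus $\tau\tau'$ is defined when $\tau'$ starts in the last state of $\tau$, and it contains that shared state once.

We omit the call identifiers and the remaining bookkeeping events of [1], since nesting matches each $\mathsf{start}$ with its $\mathsf{pop}$. An identifier that formulas could inspect would be a counter, and we want every counter to be declared as ghost state.

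**Definition 2 (Path, Run).** A *path* of $m$ is obtained from its body as follows. Resolve each conditional into a test followed by the chosen branch. Move the asynchronous calls to the end, in any order. Enclose the result in $\mathsf{start}(m)$ and $\mathsf{pop}(m)$.

Each action of a path denotes a set of traces. A test denotes the one-state traces satisfying it. An assignment or event denotes the corresponding one-step traces. A call of $m'$ denotes $T_{m'}$, where the sets $T_m$ are the least solution of
$$T_m=\bigcup_{\alpha_1\cdots\alpha_q\text{ path of }m}[\![\alpha_1]\!]\cdots[\![\alpha_q]\!].\tag{1}$$
A *run* is a trace in $T_{\mathit{init}}$ that starts in an initial state. An *activation* of $m$ is a part of a run from a $\mathsf{start}(m)$ to its matching $\mathsf{pop}(m)$.

**Definition 3 (Correctness).** Let $L\subseteq E^*$. A program with a distinguished procedure $w\ne\mathit{init}$ is *$L$-correct* if, in every run, the part after each $\mathsf{pop}(w)$ has its word in $L$.

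### 3.3 Ghost Code

**Definition 4 (Instrumentation).** An *instrumentation* of a program adds ghost variables, ghost procedures and ghost statements. Ghost variables are $0$ in initial states. Ghost statements are built from assignments to ghost variables, conditionals, sequences, and synchronous calls of ghost procedures, whose bodies are again ghost statements. They may read all variables and must terminate. They may be inserted anywhere in a body, or as an *epilogue* that runs after the asynchronous calls of a procedure and just before its $\mathsf{pop}$.

For $s:\mathbb N\to\mathbb N$, the instrumentation *uses $s$ bits* if all ghost values are below $2^{s(n)}$ in every run with at most $n$ file events.

An instrumentation of an $L$-correct program is again $L$-correct.

## 4 Contracts

### 4.1 The Trace Logic

**Definition 5 (Formula).** Formulas are given by
$$\Phi::=\lceil P\rceil\mid\langle a\rangle\mid X\mid\Phi\wedge\Phi\mid\Phi\vee\Phi\mid\Phi\,\Phi\mid\mu X.\Phi\mid\mho y.\Phi .$$
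Observation variables $y$ range over states, and $P$ is a formula of first-order arithmetic over their components $y.\mathtt x$. No recursion variable is free in a subformula $\mho y.\Phi$.

The formula $\lceil P\rceil$ denotes all one-state traces if $P$ is true, and no trace otherwise. The formula $\langle a\rangle$ denotes the one-step traces with label $a$. Juxtaposition is chop and $\mu$ is the least fixed point. A trace satisfies $\mho y.\Phi$ if it satisfies $\Phi$ with $y$ bound to its first state.

The concatenation of [1] is $\Phi\,\langle\mathsf{upd}\rangle\,\Psi$. As in the examples of [1], a complete fixed-point formula may occur under $\mho$. We write $\Phi^*$ for $\mu X.(\lceil\mathit{true}\rceil\vee\Phi\,X)$ and $\mathsf{Any}$ for $(\bigvee_a\langle a\rangle)^*$.

A language $L$ is *expressible* if a closed formula $\Phi_L$ denotes exactly the traces whose word is in $L$.

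**Lemma 1 (Expressiveness).**

(a) Each $T_m$ is denoted by a closed formula.

(b) Finite intersections of context-free languages are expressible.

(c) Every expressible language is decidable in polynomial time.

The next lemma underlies all our lower bounds. For a set $D$ of states, let $\mathrm{Tr}(D)$ be the set of traces whose states all lie in $D$.

**Lemma 2 (Finite View).** Let $\Phi$ have $p$ atoms $\lceil P\rceil$ and $r$ observation quantifiers, and no free recursion variable. Let $D$ be finite and non-empty. As the free observation variables of $\Phi$ range over all states, the set $[\![\Phi]\!]\cap\mathrm{Tr}(D)$ takes at most $2^{p|D|^r}$ values.

### 4.2 Modular Proofs

**Definition 6 (Contract).** A *contract* is a triple $(A,S,C)$. The pre-trace $A$ and the internal behavior $S$ are closed formulas. The post-trace $C$ may have two free observation variables $y_1,y_2$. For a trace $\tau$ from $\sigma$ to $\sigma'$, let $C[\tau]$ be the set of traces that start in $\sigma'$ and satisfy $C$ with $y_1=\sigma$ and $y_2=\sigma'$.

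Requiring $S$ to be closed loses nothing, because $S$ can observe its own first and last state.

The calculus of [1] checks the post-trace of a callee against the remainder of its direct caller. To pass a demand further up the stack, as the semantics of CATs intends, the caller must be allowed to assume its own post-trace. The following verification conditions allow this.

Suppose each procedure $m$ has a contract $(A_m,S_m,C_m)$. An *abstract execution* of $m$ consists of a path $\alpha_1\cdots\alpha_q$ and traces $\tau_0,\dots,\tau_i$, with $i\le q$, whose chop is defined. Here $\tau_0$ satisfies $A_m$, and $\tau_l\in[\![\alpha_l]\!]$ for $l\geq 1$, where a call of $m'$ now denotes the traces of $S_{m'}$. The execution is *complete* if $i=q$. In that case we write $\tau=\tau_1\cdots\tau_q$.

**Definition 7 (Modular Proof).** The contracts form a *modular proof* for $L$ if the following conditions hold, the first three for all abstract executions of all procedures $m$.

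- **(Pre)** If $\alpha_{i+1}$ calls $m'$, then $\tau_0\cdots\tau_i$ satisfies $A_{m'}$.
- **(Int)** If the execution is complete, then $\tau$ satisfies $S_m$.
- **(Post)** If it is complete, $\alpha_l$ calls $m'$, and $\varphi\in C_m[\tau]$, then $\tau_{l+1}\cdots\tau_q\,\varphi\in C_{m'}[\tau_l]$.
- **(Init)** Each initial state, as a one-state trace, satisfies $A_{\mathit{init}}$. If $\tau$ satisfies $S_{\mathit{init}}$ and starts in an initial state, then its last state is in $C_{\mathit{init}}[\tau]$.
- **(Goal)** If $\tau$ satisfies $S_w$ and $\varphi\in C_w[\tau]$, then $\mathrm{wd}(\varphi)\in L$.

**Lemma 3 (Soundness).** Given a modular proof, let $\tau_0\,\tau\,\varphi$ be a run in which $\tau$ is an activation of $m$. Then $\tau_0$, followed by the decomposition of $\tau$ along its path, is a complete abstract execution, and $\varphi\in C_m[\tau]$. In particular, the program is $L$-correct.

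### 4.3 Breadth

The *residual* of $L$ by $u$ is $u^{-1}L=\{v\mid uv\in L\}$. It is what remains of the demand $L$ after the events $u$.

**Definition 8 (Breadth).** The *breadth* $b_L(n)$ is the largest $b$ for which there are words $u_1,\dots,u_b$ and $v_1,\dots,v_b$ such that, for all $i,j$,
$$|u_iv_j|\le n\qquad\text{and}\qquad u_iv_j\notin L\iff i=j .$$
We set $b_L(n)=1$ if there are no such words.

The word $v_i$ shows that the demand $u_i^{-1}L$ does not follow from the other $b-1$ demands together. The $u_i$ are distinct, so $\log b_L(n)=O(n)$.

## 5 Lower Bounds

Let $L$ be decidable. A *rectangle* is a pair $(U,V)$ of finite non-empty sets of words with $UV\subseteq L$. Its *size* is the largest length of a word in $UV$. Rectangles $(U,V)$ and $(U',V')$ are *compatible* if $UV'\subseteq L$ and $U'V\subseteq L$.

We code words by numbers, with $0$ for the empty word. Each number $z>0$ codes a pair $(U_z,V_z)$ of finite non-empty sets of words. The program $P_L$ is shown below. A line with "for e in E" abbreviates a sequence of $|E|$ conditionals.

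```
init     { if (ok(z,x,i,c)) { stack() } }
stack()  { if (z ≠ 0 ∧ x = ε) { mid() };
           for e in E: if (z ≠ 0 ∧ x ends with e) { x = front(x); stack(); e } }
mid()    { choose(); x = pick(z,x); w(); emit(); z = 0; i = 0; c = 0 }
emit()   { for e in E: if (x starts with e) { x = tail(x); e; emit() } }
choose() { if (2^i < |U_z|) { i = i+1; flip(); x = 2x+c; choose() } }
flip()   { !heads(); !tails() }
heads()  { c = 1 }      tails() { c = 0 }      w() { skip }
```

The guard `ok` says that $\mathtt z$ codes a rectangle, that $\mathtt x\in V_{\mathtt z}$, and that $\mathtt i=\mathtt c=0$. The functions `front` and `tail` delete the last and the first letter of a word. The value of `pick(z,x)` is element number $\mathtt x\bmod|U_{\mathtt z}|$ of $U_{\mathtt z}$.

On an accepted input $(z,v)$, the program first moves $v$ onto the call stack. Procedure `mid` lets the scheduler select any $u\in U_z$, calls $w$, emits $u$, and clears all variables. Finally the stack unwinds and emits $v$. No further guard succeeds during the unwinding, because $\mathtt z=0$.

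Thus $P_L$ always terminates and is $L$-correct. On a rectangle of size $n$ it takes $O(n)$ steps. Deleting `choose`, its call, and the three procedures it uses gives a sequential $L$-correct program $P^1_L$.

The difficulty is the post-trace of `mid`. It can observe $z$, but it is evaluated on a future in which only ghost variables change.

**Proposition 1 (Counting).** Let an instrumentation of $P_L$ use $s$ bits and have a modular proof. Then there is a constant $\kappa$ such that, for all $n$, every family of $N\geq2$ pairwise incompatible rectangles of size at most $n$ satisfies
$$\log\log N\le\kappa\,(s(n)+1).$$
The same holds for $P_L^1$ and rectangles with $|U|=1$.

**Theorem 1 (Lower Bounds).** Let $L$ be decidable.

(a) If an instrumentation of $P_L$ uses $s$ bits and has a modular proof, then $\log b_L(n)=O(s(n)+1)$.

(b) If $L$ is not regular, and an instrumentation of $P^1_L$ uses $s$ bits and has a modular proof, then $s(n)\ge\delta\log\log n$ for some $\delta>0$ and infinitely many $n$.

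*Remark.* In the ghost-free case, neither several contracts per procedure nor further observations would help. Suppose a proof method attaches to the call of `mid`, in each run of $P_L^1$, an instance of one of finitely many formulas. The values of the free variables may have been observed anywhere. Suppose the actual future satisfies the instance, and every trace from the cleared state that satisfies it completes $u$ to a word of $L$.

The future is determined by $v$ and contains only the cleared state. By Lemma 2, the instances therefore define only finitely many sets of words $v$. Each residual $u^{-1}L$ is a union of such sets, so $L$ is regular.

## 6 Upper Bounds

### 6.1 Admissible Futures

Let $O_m(\sigma,\sigma')$ consist of all words $\mathrm{wd}(\tau'')$ such that $\tau'\tau''\in T_m$ leads from $\sigma$ to $\sigma'$ and $\tau'$ ends with a $\mathsf{pop}(w)$ step. These are the words that $m$ may have emitted since a demand was raised. The *admissible futures* of $m$ are
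$$F_m(\sigma,\sigma')=\bigcap_{u\in O_m(\sigma,\sigma')}u^{-1}L ,$$
where the empty intersection is $E^*$. For a trace $\tau$ from $\sigma$ to $\sigma'$ we also write $O_m[\tau]$ and $F_m[\tau]$.

**Lemma 4 (Admissible Futures).** Let $L$ be decidable and the program be $L$-correct.

(a) Let $\tau=\tau_1\cdots\tau_q\in T_m$ be decomposed along a path in which $\alpha_l$ calls $m'$, and let $x=\mathrm{wd}(\tau_{l+1}\cdots\tau_q)$. Then $O_{m'}[\tau_l]\,x\subseteq O_m[\tau]$ and $x\,F_m[\tau]\subseteq F_{m'}[\tau_l]$.

(b) If $\tau$ is a run, then $\varepsilon\in F_{\mathit{init}}[\tau]$.

(c) If $\tau\in T_w$, then $\varepsilon\in O_w[\tau]$, and so $F_w[\tau]\subseteq L$.

(d) The relations $u\in O_m(\sigma,\sigma')$ and $v\in F_m(\sigma,\sigma')$ are definable in arithmetic.

Parts (a) to (c) correspond to (Post), (Init) and (Goal). It remains to express $F_m$ by a trace formula.

**Theorem 2 (Regular Post-Traces).** If $L$ is regular, then every $L$-correct program has a modular proof without ghost code.

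### 6.2 A Ghost Clock

Now let $L$ be decidable in polynomial time. We add two ghost variables $\mathtt k$ and $\mathtt t$. After each file operation we insert `k = k+1`. The epilogue of $\mathit{init}$ calls the following procedure, which is a loop written as tail recursion:

```
tick() { if (t < H(k)) { t = t+1; tick() } }
```

Here $H(n)=b_L(n)\,(n+2)^d$, with a constant $d$ supplied by the next lemma. For a sequential program we take $H(n)=(n+1)(n+2)^d$ instead. Both functions are computable and non-decreasing.

From here on, $O_m$ and $F_m$ refer to the instrumented program. We call a procedure *ordinary* if it is neither $\mathit{init}$ nor `tick`.

A *circuit* on words of length $\ell$ has gates numbered $1,2,\dots$, the last of which is the output. A gate is a constant, a test "letter $i$ is $e$" with $0\le i<\ell$, or the conjunction or disjunction of two earlier gates.

**Lemma 5 (Small Circuits).** There is a constant $d$ with the following property. For each ordinary $m$, all states $\sigma,\sigma'$ and all $n\ge\sigma'.\mathtt k$, a circuit with at most $H(n)$ gates recognizes the words of length $n-\sigma'.\mathtt k$ in $F_m(\sigma,\sigma')$.

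Let $K_m(\sigma,\sigma',n)$ be the first such circuit in a fixed effective enumeration. The following predicates describe gate number $y'.\mathtt t$ of $K_m(y_1,y_2,y'.\mathtt k)$. They are false if this circuit or gate does not exist. By Lemma 4(d) they are definable in arithmetic.

| Predicate | The gate is |
|---|---|
| $\mathit{one}$ | the constant 1 |
| $\mathit{test}_e$ | the test "letter $y.\mathtt k-y_2.\mathtt k$ is $e$" |
| $\mathit{or}$ | a disjunction with gate $y.\mathtt t$ as an argument |
| $\mathit{left}$, $\mathit{right}$ | a conjunction with gate $y.\mathtt t$ as its left, respectively right, argument |
| $\mathit{out}$ | the output |

For such a predicate $R$, put $\mathsf{To}_R=\mathsf{Any}\,(\mho y'.\lceil R\rceil)$. Define
$$\begin{aligned}
\mathsf{Val}_m=\mu X.\Big(&\mathsf{To}_{\mathit{one}}\ \vee\ \bigvee_{e\in E}\mathsf{Any}\;\mho y.\big(\langle e\rangle\,\mathsf{To}_{\mathit{test}_e}\big)\ \vee\ X\,(\mho y.\mathsf{To}_{\mathit{or}})\\
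&\vee\ \big(X\,(\mho y.\mathsf{To}_{\mathit{left}})\ \wedge\ X\,(\mho y.\mathsf{To}_{\mathit{right}})\big)\Big),\\
\mathsf{Acc}_m=\mathsf{Val}_m\,&(\mho y'.\lceil\mathit{out}\rceil)\,\mathsf{Any}.
\end{aligned}$$
A prefix of the future satisfies $\mathsf{Val}_m$ when it ends at the tick of a true gate. The variable $X$ stays outside every $\mho$, as the logic requires.

The post-trace must also state that the future maintains the two counters properly. With $S_{\mathtt{tick}}$ the formula for $T_{\mathtt{tick}}$, let
$$\begin{aligned}
\mathsf{Quiet}&=\bigvee_{a\notin E}\mho y.\big(\langle a\rangle\;\mho y'.\lceil y'.\mathtt k=y.\mathtt k\wedge y.\mathtt t=y'.\mathtt t=0\rceil\big),\\
\mathsf{Op}&=\bigvee_{e\in E}\mho y.\big(\langle e\rangle\langle\mathsf{upd}\rangle\;\mho y'.\lceil y'.\mathtt k=y.\mathtt k+1\wedge y.\mathtt t=y'.\mathtt t=0\rceil\big),\\
\mathsf{Wf}&=(\mathsf{Quiet}\vee\mathsf{Op})^*\,(\mho y.\lceil y.\mathtt t=0\rceil)\,S_{\mathtt{tick}}\,\langle\mathsf{pop}(\mathit{init})\rangle .
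\end{aligned}$$

**Lemma 6 (Evaluation).** Let $m$ be ordinary, and let $\varphi$ satisfy $\mathsf{Wf}$ and start in $\sigma'$. Then $\varphi$ satisfies $\mathsf{Acc}_m$ with $y_1=\sigma$ and $y_2=\sigma'$ if and only if $\mathrm{wd}(\varphi)\in F_m(\sigma,\sigma')$.

**Theorem 3 (Upper Bound).** Let $L$ be decidable in polynomial time. Every $L$-correct program has an instrumentation with two ghost variables that uses $O(\log n+\log b_L(n))$ bits and has a modular proof. For sequential programs, $O(\log n)$ bits suffice.

### 6.3 The Cost of a Post-Trace

We say that $O(s)$ bits *suffice for* $L$ if every $L$-correct program has an instrumentation that uses $O(s)$ bits and has a modular proof. Theorems 1 to 3 combine as follows.

**Corollary 1.** Let $L$ be decidable in polynomial time, for instance expressible.

(a) The following are equivalent: $L$ is regular; every $L$-correct program has a ghost-free modular proof; every $L$-correct program has a modular proof after an instrumentation with $o(\log\log n)$ bits.

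(b) Let $s(n)\ge\log n$. Then $O(s)$ bits suffice for $L$ if and only if $\log b_L(n)=O(s(n))$.

In particular, logarithmic ghost state suffices exactly for the post-traces of polynomial breadth.

## 7 Case Study

Take two files. For a sequence $x$ of file names, let $\mathsf{open}(x)$ and $\mathsf{close}(x)$ be the corresponding sequences of events, and let $x^R$ be the reversal of $x$. Consider the context-free languages
$$L_==\{\mathsf{open}(x)\,\mathsf{close}(x')\mid x'=x^R\},\qquad L_{\ne}=\{\mathsf{open}(x)\,\mathsf{close}(x')\mid x'\ne x^R\}.$$
The first demands that files are released in the reverse order of their acquisition. The second forbids that order.

**Proposition 2.** The worst-case number of ghost bits is $\Theta(\log n)$ for $L_=$, already on sequential programs. For $L_{\ne}$ it is $\Theta(n)$.

For $L_{\neq}$, no instrumentation of $P_{L_{\neq}}$ that admits a modular proof is asymptotically smaller than the complete event history. Asynchronous calls are essential here, since sequential programs need only $O(\log n)$ bits. The two racing calls in `flip` let exponentially many executions of `mid` share their first and last states. A single instance of the post-trace must then cover all their demands.

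The last example shows that Theorem 1(b) cannot be improved. Name four file events $0,1,\diamond,\#$. Let $B(i)$ be the binary numeral of $i\ge1$, and put
$$\beta_i=B(i)\diamond B(i+1)^R\,\#,\qquad L_0=\{\beta_1\cdots\beta_j\mid j\ge0\}.$$

**Proposition 3.** The language $L_0$ is expressible and not regular, and $O(\log\log n)$ bits suffice for it.

## 8 Conclusion

Among the expressible post-traces over finitely many events, exactly the regular ones can always be passed up the call stack without ghost state. Every other one costs at least doubly logarithmic ghost state infinitely often. From logarithmic size upward, the cost is determined by the breadth. The ghost state need not describe what happened: a counter and a clock give the logic enough states to work with.

*Future Work.* Between $\log\log n$ and $\log n$ bits we have examples at both ends, but no formula for the exact cost of a given language. Our quantitative lower bounds assume deterministic ghost code, and post-traces that observe the start and end of a procedure. Prophecy variables [18] or further observations might lower them. Post-traces over unboundedly many file names are not covered.

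## A Appendix

### A.1 Proofs of Lemmas 1 to 3

*Lemma 1.* (a) A test $b$ is denoted by $\mho y.\lceil b(y)\rceil$ and an event $a$ by $\langle a\rangle$. An assignment of an expression $f$ to $\mathtt x$ is denoted by
$$\mho y.\big(\langle\mathsf{upd}\rangle\,\mho y'.\lceil y'=y[\mathtt x\mapsto f(y)]\rceil\big).$$
These are formulas, because computable functions are definable in arithmetic. There are finitely many paths, so (1) is a finite system of equations with no recursion variable under $\mho$. Solving for one variable at a time (Bekić's lemma) gives the formulas.

(b) Let $N=\bigvee_{a\notin E}\langle a\rangle$. Read a grammar as a system of equations, with $N^*\langle e\rangle$ for the terminal $e$, $\lceil\mathit{true}\rceil$ for $\varepsilon$, and chop for concatenation. Solve the system and append $N^*$. Use $\wedge$ for intersections.

(c) To test $v\in L$, evaluate $\Phi_L$ on the trace with labels $v$ and one fixed state throughout. Each predicate then has a truth value independent of $v$. The trace has $O(|v|^2)$ factors, so each fixed-point iteration on sets of factors stabilizes after $O(|v|^2)$ rounds. For a fixed formula this takes polynomial time. ∎

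*Lemma 2.* Rename the bound observation variables apart from each other and from the free ones. The *profile* of a valuation of the free variables lists the truth values of the $p$ predicates under all $|D|^r$ assignments of states in $D$ to the bound variables. There are at most $2^{p|D|^r}$ profiles.

Take two valuations with the same profile. We claim that each subformula has the same traces in $\mathrm{Tr}(D)$ under both. Here the bound variables receive the same values in $D$, and the recursion variables receive sets that agree on $\mathrm{Tr}(D)$.

The proof is by structural induction. Atoms, recursion variables, $\wedge$ and $\vee$ are immediate. For chop, factors of a trace in $\mathrm{Tr}(D)$ are in $\mathrm{Tr}(D)$. For $\mho$, the first state of such a trace is in $D$. For $\mu$, the two sequences of approximants agree on $\mathrm{Tr}(D)$ at every stage, and so do their limits. ∎

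*Lemma 3.* First let $\tau_0$ satisfy $A_m$, and let $\tau=\tau_1\cdots\tau_q\in T_m$ start in its last state. We show by induction on the length of $\tau$ that $\tau_0,\dots,\tau_q$ is a complete abstract execution. By (Int), $\tau$ then satisfies $S_m$.

Suppose $\tau_0,\dots,\tau_i$ is an abstract execution. If $\alpha_{i+1}$ is not a call, it extends by $\tau_{i+1}$. If $\alpha_{i+1}$ calls $m'$, then $\tau_0\cdots\tau_i$ satisfies $A_{m'}$ by (Pre). The trace $\tau_{i+1}$ is shorter than $\tau$, so it satisfies $S_{m'}$, and the execution again extends.

Now use induction on the nesting depth of the activation in the run. For $\mathit{init}$, condition (Init) shows that $\tau_0$ satisfies the pre-trace and that $\varphi$ is in the post-trace. Conditions (Pre) and (Post) carry both facts from an activation to those it calls. The first part of the proof then applies to every activation. Finally, (Goal) gives $L$-correctness. ∎

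### A.2 Proofs of Proposition 1 and Theorem 1

*Proposition 1.* Fix $n$, and let $G$ be the set of ghost valuations with all values below $2^{s(n)}$. With $\gamma$ ghost variables, $|G|=2^{\gamma s(n)}$. Write $(z,g)$ for the state with $\mathtt z=z$, with $\mathtt x=\mathtt i=\mathtt c=0$, and with ghost valuation $g$. Let $D=\{(0,h)\mid h\in G\}$.

Let $z$ code a rectangle of size at most $n$, and let $v\in V_z$. Every run on input $(z,v)$ has at most $n$ file events, so its ghost valuations lie in $G$. The run is deterministic until `mid` starts, in a state $(z,g(z,v))$. The activation of `mid` ends in some state $(0,h)$. The statements that then remain to be executed depend only on $v$, and they are deterministic. So the rest of the run is a trace $\varphi(h,v)\in\mathrm{Tr}(D)$ that depends only on $h$ and $v$. Its word is $v$.

The *type* of $z$ consists of the following data:

- the set $R_z\subseteq G^2$ of pairs $(g,h)$ such that `mid` leads from $(z,g)$ to $(0,h)$ in some run with first input $z$;
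- for each $(g,h)\in G^2$, the set $Y_z(g,h)$ of traces in $\mathrm{Tr}(D)$ that satisfy $C_{\mathtt{mid}}$ with $y_1=(z,g)$ and $y_2=(0,h)$.

Let $p$ and $r$ be the parameters of $C_{\mathtt{mid}}$ in Lemma 2. The number of types is at most
$$2^{|G|^2}\cdot\big(2^{p|G|^r}\big)^{|G|^2}\le 2^{(p+1)|G|^{r+2}}.\tag{2}$$

We first note:
$$\text{if } v\in V_z,\ g=g(z,v)\text{ and }(g,h)\in R_z,\text{ then }\varphi(h,v)\in Y_z(g,h).\tag{3}$$
Indeed, on input $(z,v)$ the program reaches `mid` in the state $(z,g)$. It can continue with the activation that witnesses $(g,h)\in R_z$, and it then finishes with $\varphi(h,v)$. Lemma 3, applied to this run, gives (3).

Now let $z$ and $z'$ have the same type. Take $u\in U_z$ and $v'\in V_{z'}$. We show that $uv'\in L$.

Put $g=g(z',v')$. It is the first component of a pair in $R_{z'}=R_z$. Hence some run with first input $z$ reaches `mid` in the state $(z,g)$. Continue from that point with a schedule that selects $u$. This is possible because ghost code terminates and does not affect the other variables. Let $\tau$ be the resulting activation of `mid`, and let $(0,h)$ be its last state.

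Then $(g,h)\in R_z=R_{z'}$. By (3) for $z'$,
$$\varphi(h,v')\in Y_{z'}(g,h)=Y_z(g,h),$$
so $\varphi(h,v')\in C_{\mathtt{mid}}[\tau]$. By Lemma 3, $\tau$ belongs to a complete abstract execution. The part of $\tau$ after the call of $w$ has word $u$. Condition (Post) for that call, followed by (Goal), gives $uv'\in L$.

By symmetry, rectangles of equal type are compatible. So $N$ is bounded by (2), that is,
$$\log\log N\le\log(p+1)+\gamma(r+2)\,s(n).$$
When $|U_z|=1$ there is nothing to select, and the same proof applies to $P_L^1$. ∎

*Theorem 1.* (a) We may assume $b=b_L(n)\ge2$. Take $u_i,v_i$ as in Definition 8. For each non-empty proper subset $I$ of $\{1,\dots,b\}$, the pair
$$U_I=\{u_i\mid i\in I\},\qquad V_I=\{v_j\mid j\notin I\}$$
is a rectangle of size at most $n$. If $i\in I\setminus I'$, then $u_iv_i\in U_IV_{I'}$ and $u_iv_i\notin L$. So these $2^b-2\ge2^{b-1}$ rectangles are pairwise incompatible. Proposition 1 gives $\log(b-1)\le\kappa(s(n)+1)$.

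(b) Two words $u,u'$ are *$n$-dissimilar* if there is a $v$ with $|uv|,|u'v|\le n$ such that exactly one of $uv$ and $u'v$ is in $L$. We use Karp's theorem [14] in the following form, which follows from [15]; see also [16]. If $L$ is not regular, then for infinitely many $n$ there are at least $(n+3)/2$ pairwise $n$-dissimilar words of length at most $n$.

For these words $u$, the sets $V_u=\{v\mid |v|\le n,\ uv\in L\}$ are distinct, so at most one is empty. The others give at least $(n+1)/2$ rectangles $(\{u\},V_u)$ of size at most $2n$. They are pairwise incompatible, since $v\in V_u\setminus V_{u'}$ implies $u'v\notin L$. Hence
$$\log\log\tfrac{n+1}{2}\le\kappa\,(s(2n)+1)$$
for infinitely many $n$. ∎

### A.3 Proofs of Lemma 4 and Theorem 2

*Lemma 4.* (a) A word $u\in O_{m'}[\tau_l]$ is witnessed by a trace of $T_{m'}$ with the same first and last state as $\tau_l$. Substituting that trace for $\tau_l$ in $\tau$ gives a witness for $ux\in O_m[\tau]$. So every $v\in F_m[\tau]$ satisfies $uxv\in L$ for all such $u$. This is the second inclusion.

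(b) Every trace of $T_{\mathit{init}}$ with the same first state as $\tau$ is a run. Hence $O_{\mathit{init}}[\tau]\subseteq L$.

(c) The trace $\tau$ ends with $\mathsf{pop}(w)$.

(d) Membership in $O_m(\sigma,\sigma')$ is recursively enumerable, and $F_m$ is first-order definable from $O_m$ and $L$. ∎

*Theorem 2.* A regular language has finitely many residuals. So there are finitely many intersections $Z$ of residuals, and each is regular. Let $A_m=\mathsf{Any}$, let $S_m$ denote $T_m$, and let
$$C_m=\bigvee_Z\lceil F_m(y_1,y_2)=Z\rceil\;\Phi_Z .$$
These formulas exist by Lemmas 1 and 4(d). A trace starting in the last state of $\tau$ is in $C_m[\tau]$ exactly when its word is in $F_m[\tau]$.

Since each $S_m$ is exact, complete abstract executions of $m$ yield traces of $T_m$. This gives (Int), and (Pre) is trivial. Lemma 4(a), (b) and (c) give (Post), (Init) and (Goal). ∎

### A.4 Proofs of Lemmas 5 and 6 and Theorem 3

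*Lemma 5.* Put $\ell=n-\sigma'.\mathtt k$. Each file event increments $\mathtt k$, so the words in $O_m(\sigma,\sigma')$ have length at most $\sigma'.\mathtt k$. Choose a minimal subset $\{u_1,\dots,u_b\}$ of this finite set such that
$$F_m(\sigma,\sigma')\cap E^\ell=\{v\in E^\ell\mid u_iv\in L\text{ for all }i\}.$$
By minimality, for each $j$ there is a $v_j\in E^\ell$ with $u_jv_j\notin L$ and $u_iv_j\in L$ for all $i\ne j$. All words $u_iv_j$ have length at most $n$. Hence $b\le b_L(n)$.

In a sequential program, at most one trace of $T_m$ starts in $\sigma$. The $u_i$ are then suffixes of a single word of length at most $n$, so $b\le n+1$.

Since $L$ is decidable in polynomial time, it has Boolean circuits of polynomial size. Fixing the first letters to $u_i$ gives a circuit for "$u_iv\in L$". We push negations to the tests, at the cost of doubling the size. A negated test is the disjunction of the tests for the other letters at that position. For a suitable $d$ depending only on $L$, the result has at most $(n+2)^{d-1}$ gates.

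The conjunction of these $b$ circuits has at most $H(n)$ gates. If $b=0$, we take the constant 1. ∎

*Lemma 6.* Let $v=\mathrm{wd}(\varphi)$, $n=\sigma'.\mathtt k+|v|$ and $K=K_m(\sigma,\sigma',n)$. Since $\varphi$ satisfies $\mathsf{Wf}$, two facts hold:

- Letter $i$ of $v$ is emitted in a state with $\mathtt k=\sigma'.\mathtt k+i$ and $\mathtt t=0$.
- The value of $\mathtt t$ never decreases, it takes all values $1,\dots,H(n)$, and $\mathtt k=n$ whenever $\mathtt t>0$.

We show by induction on $j$ that a prefix $\psi$ of $\varphi$ ending with $\mathtt t=j$ satisfies $\mathsf{Val}_m$ if and only if $j$ is a gate of $K$ with value 1 on $v$.

Unfold the fixed point once. In every disjunct, $y'$ is bound to the last state of $\psi$. If $j$ is not a gate, or is the constant 0, no disjunct holds. Otherwise only the disjunct for the kind of gate $j$ can hold.

- For the constant 1, that disjunct holds.
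- For the test "letter $i$ is $e$", it says that $\psi$ contains the event $e$ in a state with $\mathtt k=\sigma'.\mathtt k+i$. As $j>0$, the prefix $\psi$ contains all file events of $\varphi$. So this holds exactly when letter $i$ of $v$ is $e$.
- For a disjunction, it says that some prefix of $\psi$ satisfies $\mathsf{Val}_m$ and ends with $\mathtt t=j'$, where $j'$ is an argument of gate $j$. Since $1\le j'<j$, prefixes ending with $\mathtt t=j'$ exist. By induction, they satisfy $\mathsf{Val}_m$ exactly when gate $j'$ has value 1.
- For a conjunction, the same reasoning applies to each of the two arguments.

The output gate has a number between $1$ and $H(n)$. So $\varphi$ satisfies $\mathsf{Acc}_m$ exactly when $K$ accepts $v$, that is, when $v\in F_m(\sigma,\sigma')$. ∎

*Theorem 3.* In a run with at most $n$ file events, $\mathtt k\le n$ and $\mathtt t\le H(n)$. This gives both bounds on the number of bits. Let each $S_m$ denote $T_m$, and choose the other formulas as follows.

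| Procedure | $A_m$ | $C_m$ |
|---|---|---|
| $\mathit{init}$ | $\mho y.\lceil y.\mathtt k=y.\mathtt t=0\rceil$ | $\lceil\mathit{true}\rceil$ |
| ordinary $m$ | $\mathsf{Any}\,(\mho y.\lceil y.\mathtt t=0\rceil)$ | $\mathsf{Wf}\wedge\mathsf{Acc}_m$ |
| `tick` | $\mathsf{Any}$ | $\mathsf{Any}$ |

Conditions (Int) and (Init) are immediate. Only `tick` changes $\mathtt t$, and it is called only by itself and at the very end of $\mathit{init}$. This gives (Pre).

For ordinary $m$, Lemma 6 shows that $C_m[\tau]$ consists of the traces that start in the last state of $\tau$, satisfy $\mathsf{Wf}$, and have their word in $F_m[\tau]$. So (Goal) follows from Lemma 4(c).

Condition (Post) is trivial for calls of `tick`. Consider a call $\alpha_l$ of an ordinary $m'$ in $m$. Let $\rho=\tau_{l+1}\cdots\tau_q$ and $\varphi\in C_m[\tau]$.

- If $m$ is ordinary, then $\mathtt t=0$ throughout $\rho$, and each file event in $\rho$ is followed by its increment. So $\rho$ satisfies $(\mathsf{Quiet}\vee\mathsf{Op})^*$, and $\rho\varphi$ satisfies $\mathsf{Wf}$. Moreover $\mathrm{wd}(\varphi)\in F_m[\tau]$.
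- If $m=\mathit{init}$, then $\tau$ is a run, $\varphi$ is a single state, and $\rho$ itself satisfies $\mathsf{Wf}$. By Lemma 4(b), $\mathrm{wd}(\varphi)=\varepsilon\in F_m[\tau]$.

In both cases Lemma 4(a) gives $\mathrm{wd}(\rho\varphi)\in F_{m'}[\tau_l]$. Hence $\rho\varphi\in C_{m'}[\tau_l]$. ∎

### A.5 Proofs for the Case Study

*Proposition 2.* A non-empty residual of $L_=$ is either
$$N_x=\{\mathsf{open}(x')\,\mathsf{close}((xx')^R)\mid x'\text{ arbitrary}\}$$
or its subset $\{\mathsf{close}(x^R)\}$, for some $x$. The sets $N_x$ are pairwise disjoint, so any two residuals are disjoint or nested. If $b\ge3$ in Definition 8, the residuals of $u_1$ and $u_2$ are incomparable and share $v_3$. Hence $b_{L_=}(n)\le2$, and Theorem 3 gives $O(\log n)$ bits.

For the $2^{\lfloor n/2\rfloor}$ sequences $x$ of length $\lfloor n/2\rfloor$, put $u_x=\mathsf{open}(x)$ and $v_x=\mathsf{close}(x^R)$. The rectangles $(\{u_x\},\{v_x\})$ of $L_=$ are pairwise incompatible. By Proposition 1, $P^1_{L_=}$ needs $\Omega(\log n)$ bits.

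The same words show that $b_{L_{\ne}}(n)\ge2^{\lfloor n/2\rfloor}$. Theorems 1(a) and 3 give $\Theta(n)$. ∎

*Proposition 3.* The language $\{\beta_i\mid i\ge1\}$ is context-free. Its words are $x01^j\diamond0^j1x^R\#$, with $x\in1\{0,1\}^*$ and $j\ge0$, and $1^j\diamond0^j1\#$, with $j\ge1$. The language
$$M=\{\beta_i\beta_{i+1}\cdots\beta_j\mid1\le i\le j\}$$
is the intersection of $\{\beta_i\mid i\geq 1\}^+$ with the context-free language
$$\{0,1\}^*\diamond\{x\#x^R\diamond\mid x\in\{0,1\}^*\}^*\,\{0,1\}^*\#.$$
So $M$ and $L_0=\{\varepsilon\}\cup(M\cap\beta_1E^*)$ are expressible. The infinite language $L_0$ is not regular, because the gaps between the lengths of its words are unbounded.

*Residuals.* A *piece* is a word with exactly one $\#$, at its end. If $u$ is not a prefix of $\beta_1\beta_2\cdots$, its residual is empty. Otherwise $ur=\beta_1\cdots\beta_j$ for a unique piece $r$. With $r'=\beta_{j+1}$, the residual is then a union of some of the three sets
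$$\{\varepsilon\},\qquad\{r\},\qquad r\,(M\cap r'E^*).\tag{4}$$

A word $v$ with two occurrences of $\#$ lies in the residual of at most one $u$. Indeed, $v$ determines the last block of $uv$, which determines $uv\in L_0$. So an intersection of the residuals of two or more words is empty or contained in $\{\varepsilon,r\}$.

Consequently, whenever $O_m(\sigma,\sigma')\ne\emptyset$, the set $F_m(\sigma,\sigma')$ is a union of some of the sets (4), for suitable pieces $r,r'$. By Lemma 4(d), the first such description is an arithmetically definable function of $\sigma$ and $\sigma'$.

*Ghost code.* We use two ghost variables. The epilogue of $w$ is `on = 1`. After the operation $\#$ we insert `pos = 0`, and after every other file operation we insert `pos = pos + on`.

Until the first $\mathsf{pop}(w)$, the value of $\mathtt{pos}$ is 0. The rest of a run with at most $n$ file events spells a word of $L_0$ of length at most $n$, whose blocks have length $O(\log n)$. So $\mathtt{pos}=O(\log n)$, and $O(\log\log n)$ bits are used.

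*Contracts.* Let $\mathsf Q$ denote the steps that are not file events, have $\mathtt{on}=1$ at both ends, and preserve $\mathtt{pos}$. Let $\mathsf{Op}_e$ denote the event $e$ followed by its ghost assignment, with $\mathtt{on}=1$. Put $\mathsf W=(\mathsf Q\vee\bigvee_e\mathsf{Op}_e)^*$. For a piece $r$ defined from $y_1,y_2$, let
$$\begin{aligned}
\mathsf{At}_e&=\big(\mho y'.\lceil\text{letter }y'.\mathtt{pos}-y.\mathtt{pos}\text{ of }r\text{ is }e\rceil\big)\,\mathsf{Op}_e,\\
\mathsf{Is}_r&=\mho y.\Big(\big(\mathsf Q\vee\textstyle\bigvee_{e\ne\#}\mathsf{At}_e\big)^*\,\mathsf{At}_\#\,\mathsf Q^*\Big).
\end{aligned}$$
Up to the first $\#$, the difference $y'.\mathtt{pos}-y.\mathtt{pos}$ counts the letters already read. So $\mathsf{Is}_r$ denotes exactly the traces of $\mathsf W$ with word $r$. Within $\mathsf W$, the three sets (4) are therefore expressed by
$$\mathsf Q^*,\qquad\mathsf{Is}_r,\qquad\mathsf{Is}_r\,\big(\Phi_M\wedge(\mathsf{Is}_{r'}\,\mathsf{Any})\big).$$

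A case distinction by predicates on $y_1,y_2$ now yields a formula $C_m$ with the following meaning. If $O_m[\tau]=\emptyset$, it admits every future. Otherwise it admits the futures in $\mathsf W$ whose word is in $F_m[\tau]$. Let $A_m=\mathsf{Any}$ and let $S_m$ denote $T_m$.

Conditions (Pre) and (Int) are immediate. Condition (Init) follows from Lemma 4(b), as one-state traces satisfy $\mathsf W$. Condition (Goal) follows from Lemma 4(c).

Condition (Post) is trivial if $O_{m'}[\tau_l]=\emptyset$. Otherwise some trace with the same last state as $\tau_l$ contains the epilogue of $w$. Since $\mathtt{on}$ is never reset, it equals 1 in that state, and $\tau_{l+1}\cdots\tau_q$ satisfies $\mathsf W$. By Lemma 4(a), $O_m[\tau]\ne\emptyset$, so each $\varphi\in C_m[\tau]$ satisfies $\mathsf W$ and has its word in $F_m[\tau]$. Hence $\tau_{l+1}\cdots\tau_q\,\varphi$ satisfies $\mathsf W$, and by Lemma 4(a) its word is in $F_{m'}[\tau_l]$. ∎
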